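\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Near-Optimal Round Complexity of Blockwise Hierarchical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clients at the edge of a wireless network can often train only one block of a model at a time, and their data vary from cluster to cluster. For hierarchical federated learning (HFL) of this kind, Wang and Tan recently stated rates of $O(\log T/\sqrt T)$ for convex objectives and $O(1/T)$ for strongly convex objectives after $T$ global rounds. We determine the optimal number of rounds in both cases, up to logarithmic factors, in terms of the number of blocks $s$, the smoothness $L$, the initial distance $D$, the gradient noise, and the inter-cluster dissimilarity $\delta$. For convex and smooth cluster losses, the cost of heterogeneity has three regimes. Two correspond to cluster sampling and to variance reduction. Between them lies a third, with error $sLD^2/T^2+s\delta D/T$, which we attain by letting each cluster smooth its own loss through block updates. This saves up to a factor $\tilde\Theta(\sqrt s)$ in rounds over both earlier approaches. The matching lower bounds hold for all randomized algorithms, with adaptive schedules and any number of local steps.
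\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ixth-generation} networks are expected to connect remote devices through satellites and to train models on the data those devices hold. Hierarchical federated learning (HFL) suits this task: nearby clients form a cluster, and an edge server aggregates their work. When clients are too weak to train a whole model, the model is cut into blocks and a cluster trains one block at a time, as in block coordinate descent (BCD).

Wang and Tan \cite{wt} combine these ideas in $\mathrm{ParaBlock}$++. There are $s$ clusters and $s$ blocks. In a global round, each block is trained by one cluster for $E$ cluster rounds of $H$ local steps. Their main theorems give an objective error of $O(\log T/\sqrt T)$ in the convex case and a squared distance of $O(1/T)$ in the strongly convex case. The theorems assume bounded iterates, Lipschitz regularizers, and bounded heterogeneity within and between clusters. These bounds all enter the leading constant.

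Gradient noise does force a rate of $1/\sqrt T$, but heterogeneity need not, since there are only finitely many clusters. This raises the question of how many rounds blockwise training really requires. We answer it, with the following contributions.
\begin{itemize}
\item We obtain the error $O(\sigma D\sqrt{s/(mEHT)})+\tilde O(T^{-2})$, where $\sigma^2$ is the noise variance and $m$ is the number of clients per cluster. The leading term is optimal and has no logarithm. None of the boundedness or Lipschitz assumptions just listed is needed.
\item We give a method whose heterogeneity error is $\tilde O(s\delta D/T)$ and which needs only blockwise smoothness of the convex cluster losses. Over a range of accuracies, it is polynomially faster than both accelerated cluster sampling and accelerated variance reduction.
\item We prove matching lower bounds in every regime, for convex and strongly convex objectives. The main construction replaces the usual chain by a tree whose edges are labeled with cluster--block pairs.
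\end{itemize}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:model} formulates the problem, and Section \ref{sec:rules} gives the update rules. Section \ref{sec:conv} states the results, and Section \ref{sec:end} concludes. Proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Block Coordinate Methods}

The analysis in \cite{wt} builds on the block stochastic gradient method of Xu and Yin \cite{xy}. Randomized BCD needs only blockwise smoothness \cite{nes,lx,dl}, and Li and Sun \cite{ls} recently matched its strongly convex rate with random permutations. Our cluster update uses the standard potential function of randomized BCD. FedBCGD \cite{bcgd} uploads single blocks, but its clients compute full gradients, so it uses a stronger oracle than ours.

\subsection{Acceleration, Variance Reduction, and Smoothing}

Heterogeneity can be treated as noise in an accelerated stochastic method \cite{lan}, or removed by accelerated variance reduction \cite{kat,mig,varag}. The second approach has been combined with block sampling \cite{shen}. The closest result is due to He, Huang, and Yuan \cite{hhy}. For $s$ workers that each send one random block of an exact gradient, it gives $\tilde O(s+\sqrt{s\Lambda/\mu})$ rounds on $\Lambda$-smooth, $\mu$-strongly convex losses. The constant $\Lambda$ can be $s$ times the blockwise one. Our upper bounds $T_0$, $T_1$, and $T_3$ below adapt these known approaches. To our knowledge, $T_2$ is new.

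Several ingredients of our method are borrowed. Woodworth and Srebro \cite{ws} apply variance reduction to Moreau envelopes, for Lipschitz components with exact proximal oracles. We have only noisy block gradients, and only the differences between cluster losses are Lipschitz. Our global update is a form of MiG \cite{mig} with a warm-up modeled on \cite{varag}. Our use of inexact inner solutions follows Catalyst \cite{cat}, gradient sliding \cite{slide}, and the one-sided oracles of \cite{dgn}.

\subsection{Lower Bounds}

The lower bounds of \cite{ws} concern full component gradients. Those of \cite{hhy} concern linear-span methods with compression. Neither involves blockwise smoothness or blockwise dissimilarity. We take independent copies and random embeddings from \cite{ws,cdhs}, and the smoothed maximum function from \cite{gn}. The tree construction supplies the bound that these tools alone do not give.

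\section{Blockwise HFL Problem Formulation}\label{sec:model}

\subsection{Objective Functions}

The model $x=(x_1,\dots,x_s)$ has $s\ge2$ Euclidean blocks, and $\nabla_b$ denotes the gradient in block $b$. Cluster $i\in[s]$ has $m$ clients, and its loss $f_i$ is the mean of their differentiable losses. We minimize
\[
\Phi=F+R,\qquad F=\frac1s\sum_{i=1}^sf_i,\qquad R(x)=\sum_{b=1}^sr_b(x_b).
\]
Thus the ground-truth distribution of \cite{wt} is taken to be the pooled data. The regularizers are known, and their proximal maps are available.

\subsection{Visits and Global Rounds}

In a \emph{visit} $(i,b)$, each client of cluster $i$ computes $EH$ stochastic gradients in block $b$, at adaptively chosen points. A visit therefore makes $M=mEH$ queries. A \emph{global round} consists of $s$ visits. An algorithm may choose its visits, queries, and output by any randomized rule based on earlier answers.

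A round of $\mathrm{ParaBlock}$++ is a global round in which clusters and blocks are matched one-to-one. Its Gauss--Seidel updates are sequential, so any other schedule of $s$ visits takes the same number of sequential local steps.

\section{Hierarchical Update Rules}\label{sec:rules}

Our methods make all queries of a visit at one point and average them at the edge server. A \emph{sweep} means $s$ block-gradient estimates. For a closed proper convex function $\phi$, the Moreau envelope is
\[
\phi^\rho(x)=\min_u\Big\{\phi(u)+\frac\rho2\|u-x\|^2\Big\}.
\]
It is convex and $\rho$-smooth, with gradient $\rho(x-u^*)$, where $u^*$ is the minimizer.

\textit{1) Cluster update.} Alg.~\ref{alg:in} estimates $\nabla(f+R)^\rho(x)$ from block gradients. The second term of $\hat g$ makes $\E\hat g$ the slope of a nearly tight affine minorant of the envelope. This property lets us accelerate without amplifying the noise.

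\begin{algorithm}[H]
\caption{Envelope gradient from block updates}\label{alg:in}
\begin{algorithmic}[1]
\REQUIRE loss $f$, center $x$, parameter $\rho$, integers $J,B\ge1$.
\STATE $\bar u\leftarrow x^0$, the initial model.
\FOR{$j=1,\dots,J$}
\STATE $B_j\leftarrow8+\lceil(2/3)^{J-j}B\rceil$, \ $\eta\leftarrow4/(\rho B_j)$, \ $Q\leftarrow sB_j$, \ $u^0\leftarrow\bar u$.
\FOR{$t=0,\dots,Q-1$}
\STATE Draw $b$ uniformly and obtain an estimate $\tilde g$ of $\nabla_bf(u^t)$.
\STATE $u_b^{t+1}\leftarrow\arg\min_v\{\ip{\tilde g}{v}+r_b(v)+\frac\rho2\|v-x_b\|^2+\frac1{2\eta}\|v-u_b^t\|^2\}$; keep the other blocks.
\ENDFOR
\STATE $\bar u\leftarrow\frac1Q\sum_{t<Q}u^t$, \quad $\hat g\leftarrow\rho(x-\bar u)+\rho(\frac14+\frac1{B_j})(u^0-u^Q)$.
\ENDFOR
\RETURN $\bar u$ and $\hat g$.
\end{algorithmic}
\end{algorithm}

\textit{2) Global update.} Alg.~\ref{alg:out} minimizes $\bar h+\Omega$, where $\bar h=\frac1n\sum_{i=1}^nh_i$. It uses fresh estimates $\hat g_i(x)$ of $\nabla h_i(x)$.

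\begin{algorithm}[H]
\caption{Accelerated global update}\label{alg:out}
\begin{algorithmic}[1]
\REQUIRE $w^0\in\operatorname{dom}\Omega$, parameter $\rho$, integer $N\ge1$.
\STATE $\gamma\leftarrow1/(24\rho)$, \ $A_0\leftarrow2^{-N}\gamma n$, \ $z\leftarrow w^0$.
\FOR{$k=0,\dots,2N-1$}
\STATE $a_k\leftarrow\min\{A_k,\sqrt{\gamma nA_k}\}$, \ $A_{k+1}\leftarrow A_k+a_k$, \ $\theta\leftarrow a_k/A_{k+1}$, \ $\eta\leftarrow a_k/n$.
\STATE Store $y_i\leftarrow\hat g_i(w^k)$ for all $i\in[n]$, and their mean $\bar y$.
\FOR{$n$ steps}
\STATE $x\leftarrow\theta z+(1-\theta)w^k$. Draw $i\in[n]$ uniformly and set $\tilde g\leftarrow\hat g_i(x)-y_i+\bar y$.
\STATE $z\leftarrow\arg\min_v\{\ip{\tilde g}{v}+\Omega(v)+\frac1{2\eta}\|v-z\|^2\}$, \quad $x^+\leftarrow\theta z+(1-\theta)w^k$.
\ENDFOR
\STATE $w^{k+1}\leftarrow$ the mean of the $n$ points $x^+$.
\ENDFOR
\RETURN $w^{2N}$.
\end{algorithmic}
\end{algorithm}

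\textit{3) Four variants.} Table \ref{tab} lists the choices we use. There $\mathbb I_{\mathcal B}$ is the convex indicator of $\mathcal B=\{x:\|x-x^0\|\le D\}$, $\nu^2$ bounds the variance of a block-gradient estimate, and $\rho_0$ is the smallest allowed value of $\rho$. Variants 0--2 obtain $\hat g_i$ from Alg.~\ref{alg:in}. Variant 3 averages $B$ visits per block. Appendix B sets the remaining parameters.

\begin{table}[H]
\centering
\caption{Variants of the Method}\label{tab}
\begin{tabular}{ccccccc}
\toprule
Variant&$n$&$h_i$&$\Omega$&Block gradient from&$\nu^2$&$\rho_0$\\
\midrule
0&1&$\Phi^\rho$&$\mathbb I_{\mathcal B}$&all $s$ clusters&$\sigma^2/(sM)$&$2L$\\
1&1&$\Phi^\rho$&$\mathbb I_{\mathcal B}$&a uniformly random cluster&$\delta^2+\sigma^2/M$&$2L$\\
2&$s$&$(f_i+R)^\rho$&$\mathbb I_{\mathcal B}$&cluster $i$&$\sigma^2/M$&$\max\{2L,8s\delta^2/\epsilon\}$\\
3&$s$&$f_i$&$R$&cluster $i$&$\sigma^2/M$&$\Lambda$\\
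\bottomrule
\end{tabular}
\end{table}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Notations}

A function $f$ is \emph{block $L$-smooth} if $\|\nabla_bf(x)-\nabla_bf(y)\|\le L\|x-y\|$ for every $b$ whenever $x$ and $y$ differ only in block $b$. It is \emph{row $L$-smooth} if this holds for all $x,y$, as assumed of $F$ in \cite{wt}. An \emph{$\epsilon$-solution} is a random point $\hat x$ with $\E\Phi(\hat x)-\Phi^*\le\epsilon$. In the theorems, $O(\cdot)$ and $\gtrsim$ hide universal constants. Define
\begin{gather*}
T_\sigma=\frac{s\sigma^2D^2}{M\epsilon^2},\qquad
T_0=s\sqrt{\frac{LD^2}\epsilon},\qquad
T_1=\sqrt{\frac{LD^2}\epsilon}+\frac{s\delta^2D^2}{\epsilon^2},\\
T_2=s+\sqrt{\frac{sLD^2}\epsilon}+\frac{s\delta D}\epsilon,\qquad
T_3=s+\sqrt{\frac{s\Lambda D^2}\epsilon},\qquad
\ell=\log_2\Big(2+\frac{\Delta+sLD^2}\epsilon\Big).
\end{gather*}

\subsection{Assumptions}

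\noindent\textbf{Assumption 1} (Convexity). $F$ is convex, each $r_b$ is closed, proper, and convex, and $\Phi$ has a minimizer $x^*$ with $\|x^0-x^*\|\le D$ and $\Phi(x^0)-\Phi^*\le\Delta$.

\noindent\textbf{Assumption 2} (Smoothness). $F$ is block $L$-smooth.

\noindent\textbf{Assumption 3} (Noise). Given all earlier queries and answers, each answer is an unbiased estimate of the client's block gradient, with variance at most $\sigma^2$.

\noindent\textbf{Assumption 4} (Dissimilarity). $\|\nabla_bf_i(x)-\nabla_bF(x)\|\le\delta$ for all $i,b,x$. The value $\delta=\infty$ is allowed.

\noindent\textbf{Assumption 5} (Regular Clusters). Each $f_i$ is convex and block $L$-smooth, and $\nabla f_i$ is $\Lambda$-Lipschitz, where $L\le\Lambda\le sL$.

\medskip
A convex block $L$-smooth function has an $sL$-Lipschitz gradient \cite{nes}. Hence $\Lambda=sL$ is always valid in Assumption 5, and $\Delta=sLD^2$ is valid when $R=0$. Row $L$-smoothness of the $f_i$ gives $\Lambda=\sqrt sL$. We treat two settings, and write
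\[
T_\star=\begin{cases}\min\{T_0,T_1\}&\text{under Assumptions 1--4},\\ \min\{T_1,T_2,T_3\}&\text{under Assumptions 1--5}.\end{cases}
\]

\subsection{Convergence Results}

\noindent\textbf{Theorem 1} (Convex objectives). Let $0<\epsilon\le LD^2$. In either setting, a variant $k$ with $T_k=T_\star$ returns an $\epsilon$-solution in
\[
O(T_\sigma+\ell^2T_\star)\quad\text{global rounds.}
\]

\noindent\textbf{Theorem 2} (Strongly convex objectives). Suppose also that $\Phi$ is $\mu$-strongly convex, with $\mu\le L$ and $\epsilon\le\mu D^2$. With restarts, the method returns an $\epsilon$-solution in $O(T_\sigma+\ell^3T_\star)$ rounds, where $D$ is replaced by $\sqrt{\epsilon/\mu}$ in $T_\sigma$ and $T_\star$. Under Assumptions 1--5, this is
\[
O\Big(\frac{s\sigma^2}{M\mu\epsilon}+\ell^3\min\Big\{\sqrt{\frac L\mu}+\frac{s\delta^2}{\mu\epsilon},\ \ s+\sqrt{\frac{sL}\mu}+\frac{s\delta}{\sqrt{\mu\epsilon}},\ \ s+\sqrt{\frac{s\Lambda}\mu}\Big\}\Big).
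\]

\noindent\textbf{Theorem 3} (Lower bounds). There is a universal $c_0\in(0,1)$ such that the following holds in either setting, with $R=0$, $\Delta=sLD^2$, and unrestricted block dimensions.
\begin{itemize}
\item[(a)] If $\epsilon\le c_0LD^2$, every $T$-round algorithm that returns an $\epsilon$-solution on all instances has $T\gtrsim T_\sigma+T_\star$.
\item[(b)] If $\mu\le c_0L/3$ and $\epsilon\le\mu D^2$, the same holds for $\mu$-strongly convex instances, with $D$ replaced by $\sqrt{\epsilon/\mu}$ in the bound.
\end{itemize}
Both statements remain true when block smoothness is strengthened to row smoothness, provided that $\Lambda\le\sqrt sL$ in Assumption 5.

\subsection{Comparison with Earlier Rates}

Suppose that $T$ exceeds $s$ by a polylogarithmic factor and that the error is below $c_0LD^2$. Under Assumptions 1--5, the optimal error is then, up to logarithms,
\begin{equation}\label{eq:rate}
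\sigma D\sqrt{\frac s{mEHT}}+\frac{LD^2}{T^2}+\min\Big\{\delta D\sqrt{\frac sT},\ \ \frac{sLD^2}{T^2}+\frac{s\delta D}T,\ \ \frac{s\Lambda D^2}{T^2}\Big\}.
\end{equation}

\textit{1) $\mathrm{ParaBlock}$++.} With $D=\|x^0-x^*\|$, the bound in \cite[Theorem 1]{wt} is at least of order $\sigma D\sqrt{s\ln T/(EHT)}$ for every step size. Theorem 1 removes the logarithm from this term and gains a factor $\sqrt m$. It also reduces all other terms to $\tilde O(T^{-2})$, even with $\delta=\infty$ and without Assumption 5. With exact gradients, Theorem 2 replaces $O(1/T)$ by a number of rounds polylogarithmic in $1/\epsilon$. Theorem 3 shows that, up to logarithms, $E$ and $H$ help only through the noise term.

\textit{2) Accelerated methods.} Take $\sigma=0$, $LD^2/\epsilon=s^2$, and $\delta D/\epsilon=\sqrt s$. Then $T_0$ and $T_1$ are of order $s^2$. The bound $T_3$ is of order $s^2$ for $\Lambda=sL$, and $s^{7/4}$ for $\Lambda=\sqrt sL$. In contrast, $T_2$ is of order $s^{3/2}$.

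\textit{3) Assignment of blocks.} The proofs in \cite{wt} let cluster $i$ always train block $i$. Bounded dissimilarity does not ensure convergence under that assignment. For example, let $f_1=\frac12\|x\|^2+2\delta x_2$ and $f_2=\frac12\|x\|^2+2\delta x_1$ on $\mathbb R^2$. With exact gradients the iterates never leave $0$, although $F(0)-F^*=\delta^2$.

The assignment must therefore change, but it can stay one-to-one in variant 3. Take block $b$ of $\tilde g$ from cluster $i+b\pmod s$, as in permutation compressors \cite{perm}, and fill the table $(y_i)$ by rotating the assignment. The mean and mean squared error of $\tilde g$ split over blocks and are unchanged, so the same proof applies.

\section{Conclusion and Future Work}\label{sec:end}

We have determined the round complexity of convex and strongly convex blockwise HFL up to logarithmic factors. The optimal rate \eqref{eq:rate} contains a regime in which clusters should smooth their own losses before variance reduction is applied.

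Some questions remain. We do not know whether $T_2$ is attainable when every round must be one-to-one, or whether the logarithms can be removed. Our methods need the problem parameters, and our lower bounds use blocks of high dimension. We have not addressed the non-convex theorem or the satellite latency model of \cite{wt}.

\appendices
\section*{Appendix A: Technical Lemmas}

Call a random vector $\hat g$ a \emph{$(\rho,\tau)$-estimate} for $h$ at $x$ if
\begin{equation}\label{eq:est}
\E\|\hat g-\nabla h(x)\|^2\le\rho\tau\quad\text{and}\quad h(y)\ge h(x)+\ip{\E\hat g}{y-x}-\tau\ \text{ for all }y.
\end{equation}

\noindent\textbf{Lemma A.1.} Let $f$ be convex and block $L$-smooth, let $\phi=f+R$, and let $\rho\ge L$. Suppose the block-gradient estimates are conditionally unbiased with variance at most $\nu^2$. Put
\[
P(u)=\phi(u)+\frac\rho2\|u-x\|^2,\qquad \omega=2^{-J}\big(P(x^0)-\phi^\rho(x)\big)+\frac{16s\nu^2}{\rho B}.
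\]
Then Alg.~\ref{alg:in} uses at most $9J+3B$ sweeps, $\E P(\bar u)\le\phi^\rho(x)+\omega$, and $\hat g$ is a $(\rho,12\omega)$-estimate for $\phi^\rho$ at $x$.

\noindent\textit{Proof.} The sweep count is $\sum_jB_j\le9J+3B$. Let $u^*$ minimize $P$, and write $P^*=\phi^\rho(x)$ and $g^*=\rho(x-u^*)$. Define
\[
\omega_0=P(x^0)-P^*,\qquad \omega_j=\frac{\omega_{j-1}}2+\frac{4s\nu^2}{\rho B_j}.
\]
Summing a geometric series with ratio $3/4$ gives $\omega_J\le\omega$. Assume inductively that stage $j$ starts with $\E P(u^0)-P^*\le\omega_{j-1}$.

Fix $z\in\operatorname{dom}R$. Put $\psi_b(v)=r_b(v)+\frac\rho2\|v-x_b\|^2$ and $\beta=\rho+1/\eta$, and consider one step from $u$ to $u^+$. Since $\eta\le1/(2L)$, block smoothness and Young's inequality give
\[
f(u^+)\le f(u)+\ip{\tilde g}{u_b^+-u_b}+\tfrac1{2\eta}\|u_b^+-u_b\|^2+\eta\|\tilde g-\nabla_bf(u)\|^2.
\]
The step minimizes a $\beta$-strongly convex function, so
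\[
\ip{\tilde g}{u_b^+-z_b}+\psi_b(u_b^+)+\tfrac1{2\eta}\|u_b^+-u_b\|^2+\tfrac\beta2\|u_b^+-z_b\|^2\le\psi_b(z_b)+\tfrac1{2\eta}\|u_b-z_b\|^2.
\]
Add these inequalities, average over $b$ and the noise, and use convexity of $f$. For $Y(u)=P(u)+\frac\beta2\|u-z\|^2$, we obtain
\[
\E Y(u^+)\le\E Y(u)-\tfrac1s\E\big[P(u)-P(z)+\tfrac\rho2\|u-z\|^2\big]+\eta\nu^2.
\]
Sum over the stage and divide by $B_j$. With $\kappa=\beta/B_j=\rho(\frac14+\frac1{B_j})\le\frac38\rho$, this gives
\[
\frac1Q\sum_{t<Q}\E\Big[P(u^t)+\frac\rho2\|u^t-z\|^2\Big]-P(z)\le\frac{\omega_{j-1}}{B_j}+\frac\kappa2\E\big[\|u^0-z\|^2-\|u^Q-z\|^2\big]+\frac{4s\nu^2}{\rho B_j}.
\]
Expand all squares around $u^*$. The terms in $\|z-u^*\|^2$ cancel. Strong convexity of $P$ gives $\frac\kappa2\E\|u^0-u^*\|^2\le\frac38\omega_{j-1}$, and $B_j\ge8$. Hence
\begin{equation}\label{eq:key}
\frac1Q\sum_{t<Q}\E\Big[P(u^t)-P^*+\frac\rho2\|u^t-u^*\|^2\Big]+\frac\kappa2\E\|u^Q-u^*\|^2+\phi(u^*)+\ip{\E\hat g}{z-u^*}-\phi(z)\le\omega_j.
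\end{equation}
Taking $z=u^*$ gives $\E P(\bar u)-P^*\le\omega_j$, which completes the induction.

In the last stage, each of $\frac\rho2\E\|\bar u-u^*\|^2$, $\frac\kappa2\E\|u^0-u^*\|^2$, and $\frac\kappa2\E\|u^Q-u^*\|^2$ is at most $\omega$. Therefore
\[
\E\|\hat g-g^*\|^2\le3(2\rho+4\kappa)\omega\le12\rho\omega.
\]
With $\bar g=\E\hat g$, Eq.~\eqref{eq:key} also gives $\phi(z)\ge\phi(u^*)+\ip{\bar g}{z-u^*}-\omega$ for all $z$. Taking envelopes of both sides,
\[
\phi^\rho(y)\ge\phi(u^*)+\ip{\bar g}{y-u^*}-\frac{\|\bar g\|^2}{2\rho}-\omega=\phi^\rho(x)+\ip{\bar g}{y-x}-\frac{\|\bar g-g^*\|^2}{2\rho}-\omega.
\]
The total loss is at most $7\omega$. \hfill\qedsymbol

\medskip
\noindent\textbf{Lemma A.2.} Let $h_1,\dots,h_n$ be convex and $\rho$-smooth, let $\Omega$ be closed, proper, and convex, and put $\Psi=\bar h+\Omega$. Suppose that at each $x\in\operatorname{dom}\Omega$, the vector $\hat g_i(x)$ is a $(\rho,\tau_i(x))$-estimate for $h_i$, where $\frac1n\sum_i\tau_i(x)\le\tau$. Let $x^\circ\in\operatorname{dom}\Omega$ satisfy $\E\|w^0-x^\circ\|^2\le d^2$ and $\E\Psi(w^0)-\Psi(x^\circ)\le\Gamma$, where $\Gamma\ge0$. Then Alg.~\ref{alg:out} uses $4nN$ estimates, and
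\[
\E\Psi(w^{2N})-\Psi(x^\circ)\le2^{-N}\Gamma+\frac{108\rho d^2}{nN^2}+4N\tau.
\]

\noindent\textit{Proof.} The parameters satisfy $\theta\le1/2$ and $\theta\eta\le\gamma$. Consider one step from $z$ to $z^+$, and write $w=w^k$. Let $\bar g_i$ be the conditional mean of $\hat g_i(x)$, and let $\bar g=\frac1n\sum_i\bar g_i$. Then $\bar g$ is the conditional mean of $\tilde g$.

By \eqref{eq:est}, the function $y\mapsto h_i(y)-h_i(x)-\ip{\bar g_i}{y-x}+\tau_i(x)$ is nonnegative. It is $\rho$-smooth, so its squared gradient norm is at most $2\rho$ times its value. Thus
\[
S:=\bar h(w)-\bar h(x)-\ip{\bar g}{w-x}+\tau\ge\frac1{2\rho n}\sum_i\|\nabla h_i(w)-\bar g_i\|^2.
\]
The error $\tilde g-\nabla\bar h(x)$ is the sum of $\hat g_i(x)-\nabla h_i(x)$ and the centered version of $\nabla h_i(x)-y_i$. Splitting the latter difference at $\bar g_i$ and $\nabla h_i(w)$ gives
\begin{equation}\label{eq:var}
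\E\|\tilde g-\nabla\bar h(x)\|^2\le2\rho\tau+6(\rho\tau+2\rho\,\E S+\rho\tau)=14\rho\tau+12\rho\,\E S.
\end{equation}
Since $x^+-x=\theta(z^+-z)$, smoothness and Young's inequality give
\[
\bar h(x^+)\le\bar h(x)+\theta\ip{\tilde g}{z^+-z}+\tfrac\theta{2\eta}\|z^+-z\|^2+\gamma\|\tilde g-\nabla\bar h(x)\|^2.
\]
The optimality of $z^+$ and the convexity of $\Omega$ then yield
\begin{align*}
\Psi(x^+)\le{}&\bar h(x)+\theta\ip{\tilde g}{x^\circ-z}+\theta\Omega(x^\circ)+(1-\theta)\Omega(w)\\
&+\tfrac\theta{2\eta}\big(\|z-x^\circ\|^2-\|z^+-x^\circ\|^2\big)+\gamma\|\tilde g-\nabla\bar h(x)\|^2.
\end{align*}
Because $\theta(x^\circ-z)=\theta(x^\circ-x)+(1-\theta)(w-x)$, Eq.~\eqref{eq:est} implies
\[
\bar h(x)+\theta\ip{\bar g}{x^\circ-z}\le\theta\bar h(x^\circ)+(1-\theta)(\bar h(w)-S)+\tau.
\]
As $12\gamma\rho=1/2\le1-\theta$, the term $-(1-\theta)S$ absorbs the last term of \eqref{eq:var}.

Let $e_k=\E\Psi(w^k)-\Psi(x^\circ)$, and let $Z_k=\E\|z-x^\circ\|^2$ at the start of epoch $k$. Average over the epoch and multiply by $A_{k+1}$ to obtain
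\[
A_{k+1}e_{k+1}\le A_ke_k+\tfrac12(Z_k-Z_{k+1})+2A_{k+1}\tau.
\]
The weights double until $A_N=\gamma n$. After that, $\sqrt{A_{k+1}}\ge\sqrt{A_k}+\sqrt{\gamma n}/3$. Hence $A_{2N}\ge\gamma n(1+N/3)^2$, and telescoping proves the claim. \hfill\qedsymbol

\medskip
The next lemma turns a counting argument into a lower bound for arbitrary algorithms. A \emph{template} consists of a finite set $V=V_1\sqcup\dots\sqcup V_s$, convex functions $p_1,\dots,p_s:\mathbb R^V\to[0,\infty)$ with Lipschitz gradients, numbers $g,\iota,G>0$, and a rule for enlarging a set $K\subseteq V$. The set $K$ starts empty, and the rule is applied at the start of each visit $(i,b)$, using only $K$, $i$, and $b$. Call $z$ \emph{$K$-supported} if $|z_v|\le\iota$ for all $v\notin K$. With $\bar p=\frac1s\sum_ip_i$, we require the following.
\begin{itemize}
\item[(P1)] $\|\nabla_bp_i\|\le g$ everywhere, and the $p_i$ vanish at a common point of norm at most $D/2$.
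\item[(P2)] During a visit $(i,b)$, $\nabla_bp_i(z)$ vanishes outside $K$ for every $K$-supported $z$.
\item[(P3)] After any $sT$ visits, $\bar p(z)\ge G$ for every $K$-supported $z$ with $\|z\|\le4D$.
\end{itemize}

\noindent\textbf{Lemma A.3.} Given a template and a $T$-round algorithm, there is an instance on which the expected error is at least $G/4$. It has convex $f_i$, exact gradients, $R=0$, $x^0=0$, and $\|x^*\|\le D$. Its dissimilarity is at most $8g$, and is zero if the $p_i$ coincide. If $p_i$ is block, row, or globally $L'$-smooth, then so is $f_i$, with constant $4L'+G/D^2$. The same holds for the global smoothness of $\bar p$ and $F$.

\noindent\textit{Proof.} \textit{Construction.} Let $U$ be block diagonal, with blocks $U_b\in\mathbb R^{d_0\times V_b}$ having independent $\mathcal N(0,1/d_0)$ entries. Call $U$ \emph{regular} if its singular values lie in $[1/2,2]$. This has probability tending to one as $d_0\to\infty$. Fix a convex $C^2$ function $\chi$ that equals $t$ for $t\ge0$ and is constant for $t\le-1$. For a large $W\ge D$, define
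\begin{gather*}
\tilde p_i(x)=p_i(U^\top x),\qquad q(x)=4g\sum_b\Big(\sqrt{W^2+\|x_b\|^2}-2W\Big),\\
f_i(x)=q(x)+W\chi\Big(\frac{\tilde p_i(x)-q(x)}W\Big)+\frac G{4D^2}\|x\|^2.
\end{gather*}
Every client of cluster $i$ has loss $f_i$. The first two terms form a convex nondecreasing function of $(\tilde p_i,q)$, so $f_i$ is convex. Its gradient is
\[
\nabla f_i=\chi'\nabla\tilde p_i+(1-\chi')\nabla q+\frac G{2D^2}x,\qquad0\le\chi'\le1.
\]
Suppose $U$ is regular. The first two terms of the gradient together have block norms at most $4g$, which bounds the dissimilarity. Almost everywhere, $\nabla^2f_i$ equals $\chi'\nabla^2\tilde p_i+\frac G{2D^2}I$ plus a matrix of norm $O((g+sg^2)/W)$. This gives the smoothness claims for large $W$.

We have $f_i\ge\tilde p_i+\frac G{4D^2}\|x\|^2$, with equality when $\|x\|\le W$. By (P1), $F^*\le G/4$, and therefore $\|x^*\|\le D$. Also,
\[
\tilde p_i(x)-q(x)\le p_i(0)+8gsW-2g\sum_b\|x_b\|.
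\]
So $\chi'=0$ whenever $\|x\|>\bar D$, for some $\bar D\ge2D$ that does not depend on $d_0$ or $U$.

\textit{Hiding the columns.} Run the algorithm against a truncated oracle, which replaces $\nabla_bp_i$ by its restriction to $K$ in the gradient formula. Count the output as a final query. Fix $v\in V_b$, and condition on the algorithm's randomness and on all columns of $U$ except column $u_v$.

While $v\notin K$, the run depends on $u_v$ only through its inner products with the block-$b$ parts of earlier queries. Orthonormalize these parts in order. Each new direction has a conditionally $\mathcal N(0,1/d_0)$ inner product with $u_v$. The projection of $u_v$ on the span of all such parts queried while $v\notin K$ thus has expected squared norm at most $(sTM+1)/d_0$.

For large $d_0$, with probability at least $1/2$, the matrix $U$ is regular and all these projections have norm at most $\iota/\bar D$. On this event, $U^\top x$ is $K$-supported for every query with $\|x\|\le\bar D$. The truncated and true oracles then agree: by (P2) for these queries, and because $\chi'=0$ for the others.

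On the same event the output satisfies $F(\hat x)\ge G$. This follows from (P3) if $\|\hat x\|\le2D$, and from the quadratic term otherwise. Hence some regular $U$ gives error at least $3G/4$ with probability at least $1/2$. \hfill\qedsymbol

\section*{Appendix B: Proof of Theorem 1}

\noindent\textit{Proof.} We prove a version that allows restarts. Let $d\le D$ and $\epsilon\le Ld^2$. Suppose we are given a random point $w$ with
\begin{equation}\label{eq:start}
\E\|w-x^*\|^2\le d^2,\qquad\E\Phi(w)-\Phi^*\le\Delta+LD^2.
\end{equation}
We show that the theorem holds with $d$ in place of $D$ in $T_\sigma,T_0,\dots,T_3$. Theorem 1 is the case $w=x^0$, $d=D$.

\textit{Parameters.} Take $n$, $\nu$, and $\rho_0$ from Table \ref{tab}, and set
\begin{gather*}
N=\Big\lceil20\ell+\sqrt{\frac{1000\rho_0d^2}{n\epsilon}}\Big\rceil,\qquad\rho=\frac{n\epsilon N^2}{1000d^2},\qquad\tau=\frac\epsilon{32N},\qquad\Gamma=\Delta+2\rho D^2,\\
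J=\Big\lceil\log_2\frac{24\Gamma}\tau\Big\rceil,\qquad B=1+\Big\lceil\frac{384s\nu^2}{\rho\tau}\Big\rceil.
\end{gather*}
Then $\rho\ge\rho_0$. Since $1/d^2\le L/\epsilon$, we have $\Gamma/\epsilon\le2^\ell N^2$, and so $2^{-N}\Gamma\le\epsilon/8$. Once its hypotheses are checked, Lemma A.2 with $x^\circ=x^*$ gives
\begin{equation}\label{eq:outer}
\E\Psi(w^{2N})-\Psi(x^*)\le3\epsilon/8.
\end{equation}

\textit{Variant 3.} Here $\Psi=\Phi$, and we start at $w^0=w$. The estimates are unbiased, with mean squared error at most $s\nu^2/B\le\rho\tau$. By convexity they satisfy \eqref{eq:est}. Hence \eqref{eq:outer} holds, and we return $w^{2N}$.

\textit{Variants 0--2.} We first claim that
\begin{equation}\label{eq:sand}
\Phi^{\rho/2}-\epsilon/8\le\bar h\le\Phi.
\end{equation}
Only the left inequality for variant 2 needs proof. By Assumption 4, $q_i=f_i-F$ is $\sqrt s\delta$-Lipschitz. Therefore
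\[
h_i(x)\ge q_i(x)+\min_u\Big\{\Phi(u)-\sqrt s\delta\|u-x\|+\frac\rho2\|u-x\|^2\Big\}\ge q_i(x)+\Phi^{\rho/2}(x)-\frac{s\delta^2}\rho.
\]
The $q_i$ sum to zero and $s\delta^2/\rho\le\epsilon/8$, which proves \eqref{eq:sand}. In particular, $\bar h\ge\Phi^*-\epsilon/8$.

For a center $x\in\mathcal B$, the initial gaps in Lemma A.1 have mean over $i$ equal to
\[
\Phi(x^0)+\frac\rho2\|x^0-x\|^2-\bar h(x)\le\Delta+\frac{\rho D^2}2+\frac\epsilon8\le\Gamma.
\]
By the choice of $J$ and $B$, the tolerances $12\omega$ have mean at most $\tau$. Let $w^0$ be the projection of $w$ on $\mathcal B$. Then $\E\|w^0-x^*\|^2\le d^2$. Also $\bar h(w^0)\le\Phi(x^0)+\rho D^2/2$, so $\bar h(w^0)-\bar h(x^*)\le\Gamma$. Thus \eqref{eq:outer} holds, and \eqref{eq:sand} gives $\E\Phi^{\rho/2}(w^{2N})\le\Phi^*+\epsilon/2$.

Finally, run Alg.~\ref{alg:in} on $F$ with center $w^{2N}$, parameter $\rho/2$, the same $J$, and batch parameter $B+32$. Variants 0 and 1 keep their block-gradient estimates. Variant 2 uses uniformly random clusters, which adds at most $\delta^2\le\rho\epsilon/(8s)$ to $\nu^2$. Lemma A.1 now has $\omega\le\tau+\epsilon/8$. Its output satisfies
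\[
\E\Phi(\bar u)\le\E\Phi^{\rho/2}(w^{2N})+\epsilon/4\le\Phi^*+\epsilon,
\]
and we return $\bar u$.

\textit{Cost.} Variant 2 is used only if $T_2\le T_3$, which implies $s\delta^2/\epsilon\le\Lambda$. So $\rho_0\le8sL$ in every case. It follows that $\log N=O(\ell)$ and $J=O(\ell)$. The number of sweeps is
\[
O\big(nN(J+B)\big)=O\Big(nN\ell+\frac{nN^2s\nu^2}{\rho\epsilon}\Big)=O\Big(n\ell^2+\ell\sqrt{\frac{n\rho_0d^2}\epsilon}+\frac{s\nu^2d^2}{\epsilon^2}\Big).
\]
A sweep costs $s$ rounds in variant 0 and one round otherwise. Substituting row $k$ of Table \ref{tab} gives $O(T_\sigma+\ell^2T_k)$. \hfill\qedsymbol

\section*{Appendix C: Proof of Theorem 2}

\noindent\textit{Proof.} For $j=0,1,\dots$, apply Appendix B with $d_j^2=2^{-j}D^2$ and $\epsilon_j=\mu d_j^2/4$. Start from $w=x^0$, and afterwards let $w$ be the previous output. The point $x^0$ and the ball $\mathcal B$ stay fixed. By strong convexity, the output of stage $j$ has
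\[
\E\|\hat x-x^*\|^2\le2\epsilon_j/\mu=d_{j+1}^2.
\]
Its expected gap is at most $\epsilon_j\le LD^2$, so \eqref{eq:start} holds for the next stage.

Stop at the first $j$ with $\epsilon_j\le\epsilon$. There are $O(\ell)$ stages, and each has $\epsilon_j\ge\epsilon/4$ and $d_j^2/\epsilon_j=4/\mu$. The value of $T_\star$ in each stage is therefore at most a constant times its value at accuracy $\epsilon$ and distance $\sqrt{\epsilon/\mu}$. The noise terms $4s\sigma^2/(M\mu\epsilon_j)$ grow geometrically and sum to $O(s\sigma^2/(M\mu\epsilon))$. \hfill\qedsymbol

\section*{Appendix D: Proof of Theorem 3}

\noindent\textit{Proof.} Suppose that $T\ge1$ rounds give an $\epsilon$-solution on every instance. We derive five lower bounds on $\epsilon$ and then combine them. In those involving $\delta$, we may assume $0<\delta<\infty$: they are trivial for $\delta=0$ and extend to $\delta=\infty$ by a limit.

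\textit{1) The tree, for $T\ge s$.} Put $N=\lceil100T/s\rceil$, $a=D/(2\sqrt N)$, $\lambda=\Lambda/(20s)$, and $g_0=\delta/16$. Let $V$ be the set of words of length $1$ to $N$ whose letters are pairs $(i,b)\in[s]^2$. A word lies in the block named by its last letter. For the empty word, set $z_\varnothing=a$. Writing $v(i,b)$ for $v$ followed by $(i,b)$, define
\begin{gather*}
\zeta^i_v(z)=z_v-\sum_{b=1}^sz_{v(i,b)}-(s+1)\iota\qquad(0\le|v|<N),\\
p_i(z)=\varphi(\zeta^i(z)),\qquad\varphi(\zeta)=\max_{y\ge0,\ \|y\|\le g_0}\Big\{\ip y\zeta-\frac{\|y\|^2}{2\lambda}\Big\}.
\end{gather*}
The function $\varphi$ is convex, nonnegative, $\lambda$-smooth, and $g_0$-Lipschitz. Its gradient is a nonnegative multiple of the positive part of $\zeta$.

The sums in $\zeta^i$ run over disjoint groups, each containing one coordinate from every block. The linear part of $\zeta^i$ thus has norm at most $2\sqrt s$, and norm at most $2$ on any one block. So $p_i$ has block, row, and global constants $4\lambda$, $4\sqrt s\lambda$, and $4s\lambda$. All $p_i$ vanish at $z_v=as^{-|v|}$, which has norm $a\sqrt N=D/2$. This proves (P1) with $g=2g_0$.

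A visit $(i,b)$ adds to $K$ every word of $V$ obtained by appending copies of $(i,b)$ to a word of $K\cup\{\varnothing\}$. Then $K\cup\{\varnothing\}$ is closed under taking prefixes. Let $z$ be $K$-supported during this visit, and let $y=\nabla\varphi(\zeta^i(z))$. If $v\notin K\cup\{\varnothing\}$, then $\zeta_v^i(z)\le0$, so $y_v=0$. For $w\in V_b\setminus K$, the derivative in $z_w$ involves only $y_w$ and, if $w=v(i,b)$, the entry $y_v$. In that case the rule forces $v\notin K\cup\{\varnothing\}$. Both entries vanish, which proves (P2).

A word in $K$ is determined by a nondecreasing sequence of visit indices, one for each letter. Since $sT/N\le s^2/100$ and $1\le s^2/4$, the number of words of length $N$ in $K$ is at most
\[
\binom{sT+N-1}N\le\Big(\frac{e(sT+N)}N\Big)^N\le0.85^Ns^{2N}.
\]
Let $y_v=s^{-|v|}$ for $|v|<N$, so that $\|y\|=\sqrt N$, and let $\bar\zeta=\frac1s\sum_i\zeta^i(z)$. The sum $\ip y{\bar\zeta}$ telescopes over the levels. For $K$-supported $z$ with $\|z\|\le4D=8a\sqrt N$, Cauchy--Schwarz gives
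\[
\ip y{\bar\zeta}\ge a-s^{-N}\sum_{w\in K,\ |w|=N}z_w-C_{s,N}\,\iota\ge a\big(1-8\sqrt N\,0.85^{N/2}\big)-C_{s,N}\,\iota\ge\frac a2.
\]
Here $C_{s,N}$ depends only on $s$ and $N$. The last step uses $N\ge100$ and a small enough $\iota$. By convexity, and by testing multiples of $y$ in the definition of $\varphi$,
\[
\bar p(z)\ge\varphi(\bar\zeta)\ge G:=\frac12\min\Big\{\frac{g_0D}{4N},\ \frac{\lambda D^2}{16N^2}\Big\}.
\]
This is (P3). Lemma A.3 gives losses with block constant $17\lambda\le L$, row constant $\Lambda/\sqrt s$, global constant $\Lambda$, and dissimilarity at most $\delta$. Hence
\begin{equation}\label{eq:tree}
\epsilon\gtrsim\min\{s\delta D/T,\ s\Lambda D^2/T^2\}.
\end{equation}

\textit{2) Private chains, for $T\ge s$.} Given $N$ and $a$, put $\iota=a/(10N)$ and define on $\mathbb R^N$
\[
\psi_0(z)=\max\Big\{0,\ \max_{k\le N}(a-5k\iota-z_k)\Big\},\qquad\psi=\psi_0^{1/\iota}\ \text{(the Moreau envelope)}.
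\]
Then $\psi$ is nonnegative, $1$-Lipschitz, and $1/\iota$-smooth, and it vanishes at $a\mathbf1$. If $|z_N|\le\iota$, then $\psi(z)\ge\psi_0(z)-\iota/2\ge a/4$.

Moreover, $\nabla\psi(z)\in\partial\psi_0(u)$ for some $u$ with $\|u-z\|\le\iota$. Suppose $|z_k|\le\iota$ for all $k>j$. Then $|u_k|\le2\iota$ for these $k$, so piece $j+1$ strictly exceeds all later pieces at $u$. Thus $\nabla\psi(z)$ vanishes beyond coordinate $j+1$.

Take $s^2$ disjoint chains $z^{i,b}\in\mathbb R^N$. The coordinates of $z^{i,b}$ alternate between blocks $b$ and $b+1\pmod s$. Let $\bar L=L$ if Assumption 5 is imposed, and $\bar L=sL$ otherwise. Set
\[
p_i=g_0\sum_b\psi(z^{i,b}),\qquad N=\lceil4T/s\rceil,\qquad a=\frac D{2s\sqrt N},\qquad g_0=\min\Big\{\frac\delta{16},\frac{\bar L\iota}5\Big\}.
\]
A visit $(i,b)$ adds to $K$ the first missing coordinate of each chain of cluster $i$, provided that it lies in block $b$. Properties (P1) and (P2) hold with $g=2g_0$. Each visit adds at most two coordinates, so at least half the chains remain incomplete. This gives (P3) with $G=g_0sa/8\le LD^2/5$.

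The global constants of $p_i$ and $\bar p$ are at most $\bar L/5$ and $\bar L/(5s)$. Lemma A.3 therefore gives a valid instance, and
\begin{equation}\label{eq:chain}
\epsilon\gtrsim\min\{\delta D\sqrt{s/T},\ s\bar LD^2/T^2\}.
\end{equation}

\textit{3) Shared chains.} Use only $s$ chains, shared by all clusters, with $N=4T$, $a=D/(2\sqrt{sN})$, and $g_0=L\iota/5$. The $p_i$ now coincide. The same argument gives $G=g_0sa/8=LD^2/(1600N^2)$, so
\begin{equation}\label{eq:hom}
\epsilon\gtrsim LD^2/T^2.
\end{equation}

\textit{4) Noise.} We use Assouad's method \cite{tsy}. Let $v$ be uniform on $\{\pm1\}^s$. Consider the Kullback--Leibler divergence between the transcripts under $v$ and under $v$ with sign $b$ flipped. If its mean over $v$ and $b$ is at most $1/2$, then Pinsker's and Jensen's inequalities bound the mean total variation distance by $1/2$. Every estimator of $v$ then gets at least $s/4$ signs wrong in expectation.

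Take scalar blocks and $f_i=\frac{\mu_0}2\|x-av\|^2$, with $\mathcal N(0,\sigma^2)$ noise, where
\[
a=\frac D{2\sqrt s},\qquad\mu_0=\min\Big\{L,\frac\sigma{2a\sqrt{MT}}\Big\}.
\]
A query in block $b$ adds $2\mu_0^2a^2/\sigma^2$ to the divergence for $b$ and nothing to the others. There are $MT$ queries per block on average, so the mean divergence is at most $1/2$. Each wrong sign costs at least $\mu_0a^2/2$. Hence
\begin{equation}\label{eq:noise}
\epsilon\gtrsim\min\{LD^2,\ \sigma D\sqrt{s/(MT)}\}.
\end{equation}

\textit{5) Few rounds.} Let $T\le c_1s$ for a small universal $c_1$. Keep $a$ and $v$, and put $\alpha=1/(4\sqrt T)$. Given $v$, draw independent signs $\xi_{ib}$ with mean $\alpha v_b$. Use exact gradients of
\[
f_i=\frac{\mu_0}2\Big\|x-\frac a\alpha\xi_i\Big\|^2,\qquad\mu_0=\min\Big\{L,\frac{\delta\alpha}{2a}\Big\}.
\]
The dissimilarity is at most $\delta$. A visit reveals at most one new sign, which contributes divergence at most $3\alpha^2$. The mean divergence is thus below $1/2$. With probability at least $1/7$, at least $s/8$ signs of $\hat x$ are wrong.

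Also $\E\|x^*-av\|^2\le16Ta^2$. For small $c_1$, we have $\|x^*-av\|\le a\sqrt s/10$ with probability at least $0.99$. When both events hold, $\|x^*\|\le D$ and $\|\hat x-x^*\|\ge D/8$. Some valid instance therefore has expected error $\gtrsim\mu_0D^2$, and
\begin{equation}\label{eq:few}
\epsilon\gtrsim\min\{LD^2,\ \delta D\sqrt{s/T}\}.
\end{equation}

\textit{Part (a).} For small $c_0$, Eqs.~\eqref{eq:hom} and \eqref{eq:noise} give $T\gtrsim T_\sigma+\sqrt{LD^2/\epsilon}$. If $T\le c_1s$, Eq.~\eqref{eq:few} then gives $T\gtrsim T_1$, and we are done. Otherwise we may add idle rounds and assume $T\ge s$, at the cost of a constant factor.

Without Assumption 5, Eq.~\eqref{eq:chain} now gives $T\gtrsim\min\{T_0,T_1\}$. With Assumption 5, Eqs.~\eqref{eq:chain} and \eqref{eq:tree} give
\[
T\gtrsim\min\Big\{\frac{s\delta^2D^2}{\epsilon^2},\sqrt{\frac{sLD^2}\epsilon}\Big\}\qquad\text{and}\qquad T\gtrsim\min\Big\{\frac{s\delta D}\epsilon,\sqrt{\frac{s\Lambda D^2}\epsilon}\Big\}.
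\]
If the first minimum equals its first entry, then $T\gtrsim T_1$. If the second equals its second entry, then $T\gtrsim T_3$. In the remaining case, $T\gtrsim T_2$.

The tree has row constant $\Lambda/\sqrt s$. In the other constructions, every function required to be smooth is globally $L$-smooth. This proves the claim about row smoothness.

\textit{Part (b).} Let $d=\sqrt{\epsilon/\mu}\le D$. Take any convex instance with constants $L/2$ and $\Lambda/2$, with $x^0=0$ and $\|x^*\|\le d$. Add $\frac\mu2\|x\|^2$ to every loss. The result is a valid $\mu$-strongly convex instance, whose minimizer has norm at most $d$. Its oracle can be simulated from the original one, and its $\epsilon$-solutions are $\frac32\epsilon$-solutions of the original instance. Since $\frac32\epsilon\le c_0(L/2)d^2$, part (a) applies. \hfill\qedsymbol

\end{document}
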